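\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\mathsf{diag}}

\title{Matching Bounds on the Number of Fixed DEIM Points\\
for Stable Reduction of Dissipative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete empirical interpolation method (DEIM) can turn a stable
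differential equation into an unstable reduced model. We study how many fixed
sample points are needed to prevent this in the worst case. The systems
considered have a dissipative linear part and a componentwise, nonincreasing,
$L$-Lipschitz nonlinearity, and the $r$-dimensional DEIM space contains the
$k$-dimensional reduced state space. We prove three results. First, with $s>r$
suitably chosen and weighted points, oversampled DEIM has growth rate at most
$Lr/(s-r)$. If the linear part is dissipative with rate $\alpha>0$, then
$\mc{O}(r(1+L/\alpha))$ random points give a mean-square state error bound
whose constants depend neither on time nor on the full dimension. Second, the
order $Lr/s$ is optimal. For $r\le s\le kr/100$ there are bases for which every
reduced model that samples $s$ fixed points and is exact on the DEIM space has
growth rate at least $Lr/(90s)$, even if the linear part is one-dimensional
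diffusion. With $kr$ points the growth can be removed. Third, for monotone
nonlinearities with two components per point, the optimal rate is instead of
order $L\sqrt{r/s}$, for $s$ between a constant multiple of $r$ and $kr/100$.
\end{abstract}

\section{Introduction}
A reduced order model replaces a large system of differential equations by a
small one that can be solved many times. Galerkin projection onto a basis
obtained by proper orthogonal decomposition (POD) is a standard way to build
such a model, and it inherits dissipativity from the full system. It is not
cheap, however, because all $n$ components of the nonlinear term must still be
evaluated. The discrete empirical interpolation method (DEIM)~\cite{CS10}
removes this cost. In the \emph{offline phase} it selects a few components, and
in the \emph{online phase} it reconstructs the nonlinear term from them in a
basis $W\in\R^{n\times r}$.

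Point selection is usually judged by how well it reconstructs one given vector,
as measured by the norm of the DEIM projector $\D$. Saibaba~\cite{Sai} proposed
two randomized selection methods and analyzed them in this way. One draws
$\mc{O}(r\log r/\epsilon^2)$ points by leverage scores. The other reduces this
sample to exactly $r$ points. Their errors were similar in his experiments, and
he recommended the second. Inside a reduced model, though, each reconstruction
error changes the state at which the nonlinearity is evaluated next. This
feedback raises two questions that the norm of $\D$ does not settle.

\begin{itemize}
\item How much growth can sampling create? For an $L$-Lipschitz nonlinearity
the standard estimate of the rate is $L\|\D\|_2$, and the standard bounds on
$\|\D\|_2$ increase like $\sqrt n$.
\item How many points are needed to prevent it? For a state basis with $k$
vectors, a quadrature rule with $kr$ positive weights preserves dissipativity.
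DEIM uses only $r$ points but has no such guarantee. One would like to know
whether some method has the cost of DEIM and the stability of quadrature.
\end{itemize}

\paragraph{Contributions and Contents}
We answer both questions, in the worst case and up to absolute constants, for
points that are fixed offline. The linear part of the system is dissipative,
the nonlinearity acts componentwise with slopes in $[-L,0]$, and the DEIM space
contains the state space. The last condition can always be met by adding $k$
vectors to the DEIM basis. Section~\ref{sec:prelim} gives the definitions.

In section~\ref{sec:stab} we show that the growth created by DEIM is of
\emph{second} order in the distortion of the DEIM space by the sample. With
$s>r$ well chosen weighted points the rate is at most $Lr/(s-r)$. Leverage score
sampling loses a logarithmic factor. For a strictly dissipative linear part and
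sufficient oversampling, section~\ref{sec:error} derives a mean-square error
bound for the state with constants independent of $n$ and of time.

In section~\ref{sec:lower} we prove a matching lower bound. It applies to every
reduced model that is exact on the DEIM space, whatever its points and weights,
and also if its reconstruction is nonlinear. Let $\Gamma(k,r,s)$ be the best
growth rate that can be guaranteed with $s$ points. Our main result is
\begin{equation}\label{eq:main}
 \frac{1}{90}\,\frac{Lr}{s}\ \le\ \Gamma(k,r,s)\ \le\ 2\,\frac{Lr}{s}
 \qquad\text{for}\quad 2r\le s\le \frac{kr}{100},
\end{equation}
whereas $\Gamma(k,r,s)=0$ for $s\ge kr$. If the linear part is dissipative with
rate $\alpha$, and $k$ and $L/\alpha$ are at least $100$, the worst-case number
of points needed for stability is therefore of order
\[ r\,\min\{k,\ L/\alpha\}. \]
So oversampled DEIM is optimal for mild nonlinearities, positive quadrature is
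optimal for stiff ones, and no method in this class beats both by more than a
constant factor. With exactly $r$ points, a growth rate of order $L\sqrt r$ can
be unavoidable.

Section~\ref{sec:systems} treats monotone nonlinearities with two components
per point. There the optimal rate is of order $L\sqrt{r/s}$, for $s$ between a
constant multiple of $r$ and $kr/100$.

\paragraph{Related work}
The reconstruction of a single vector is well understood. Deterministic bounds
on $\|\D\|_2$ are given in~\cite{CS10,DG,DS}, and bounds in expectation that do
not depend on $n$ in~\cite{CP,CD,CK}. Peherstorfer, Drma\v{c} and
Gugercin~\cite{PDG} showed that oversampling makes the reconstruction stable
with respect to noise, which is a different matter from stability of the
dynamics. The closest work on the dynamics is the state error analysis of
Chaturantabut and Sorensen~\cite{CS12}. Its constants involve Lipschitz or
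logarithmic Lipschitz constants of the DEIM nonlinearity, and
Theorem~\ref{thm:growth} bounds the latter a priori. Reports of unstable DEIM
models are collected in~\cite{Bach}.

Several methods preserve structure by design. Some use positive quadrature
weights~\cite{AKJ,FCA,HCF,YP}; the construction with $kr$ points recalled below
is the standard one behind these methods. Others symmetrize
DEIM~\cite{CBG,Ch20} or apply it to a reduced Jacobian~\cite{PV}. Our lower
bound implies that a method with fixed points which always preserves
dissipativity must, in the worst case, either use order $kr$ points or fail to
be exact on the DEIM space. Weights adapted to a nonlinear
manifold~\cite{HAR} do not aim at exactness on a fixed linear space and are
outside our setting. For point selection we rely on the sparsification theorems
of~\cite{BSS,SHS}. We are not aware of earlier matching bounds for the number
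of points that stability requires.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\one$ is a vector of ones, and
$P_{\mc{X}}$ is the orthogonal projector onto a subspace $\mc{X}$.

\subsection{Dissipative systems}
Consider
\begin{equation}\label{eq:full}
 \frac{dx}{dt}=Mx+f(t,x),\qquad x(0)=x_0\in\R^n .
\end{equation}
Let $\mu(M)$ be the largest eigenvalue of $(M+M^\top)/2$. Fix $L>0$. The class
$\mc{F}_L$ consists of the continuous maps $f$ whose $i$-th component has the
form $f_i(t,x_i)$, with $f_i(t,\cdot)$ nonincreasing and $L$-Lipschitz. Source
terms may be included in $f$. For $f\in\mc{F}_L$, the differences $v=x-x'$ and
$g=f(t,x)-f(t,x')$ satisfy $g_i=-d_iv_i$ with $0\le d_i\le L$. Hence
\begin{equation}\label{eq:coco}
 v_ig_i\le -g_i^2/L,\qquad i=1,\dots,n .
\end{equation}
In particular, the distance between two solutions of~\eqref{eq:full} is at
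most $e^{\mu(M)t}$ times its initial value.

Let $V\in\R^{n\times k}$ have orthonormal columns and range $\mc{V}$. The
POD-Galerkin model for $x\approx V\xh$ is
\[ \frac{d\xh}{dt}=V^\top MV\xh+V^\top f(t,V\xh), \]
and its solutions obey the same estimate. Any additional growth in the models
below is therefore caused by the approximation of the nonlinear term.

\subsection{POD-DEIM approximation}
Let $W\in\R^{n\times r}$ have orthonormal columns and range $\mc{W}$. Unless
stated otherwise, we assume that
\begin{equation}\label{eq:nested}
 \mc{V}\subseteq\mc{W}.
\end{equation}
A \emph{selection operator} is a matrix $S$ whose columns are positive
multiples of columns of $I_n$. Repetitions are allowed. The matrix $SS^\top$ is
diagonal and holds the weights of the points. When $S^\top W$ has rank $r$, we
define
\[ \D=W(S^\top W)^\dagger S^\top,\qquad H=W^\top SS^\top W,\qquad
 \kappa=\frac{\sigma_{\max}(S^\top W)}{\sigma_{\min}(S^\top W)} . \]
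Then $\D w=w$ for $w\in\mc{W}$. The POD-DEIM model is
\begin{equation}\label{eq:deim}
 \frac{d\xh}{dt}=\Fh(t,\xh)\equiv V^\top MV\xh+V^\top\D f(t,V\xh).
\end{equation}
If $S$ has $s$ columns, then after precomputation each evaluation of $\Fh$
takes $s$ components of $f$ and $\mc{O}(sk)$ operations.

\subsection{Sampled models}
For the lower bounds we need a class of methods that is much wider
than~\eqref{eq:deim}. For an index set $\mc{I}$, write $g_{\mc{I}}$ for the
corresponding subvector of $g$.

\begin{definition}\label{def:model}
A \emph{sampled model} with point set $\mc{I}\subseteq\{1,\dots,n\}$ is an
equation
\[ \frac{d\xh}{dt}=V^\top MV\xh+C\bigl(t,\xh,f_{\mc{I}}(t,V\xh)\bigr), \]
where $C$ is any function, chosen independently of $f$, that is exact on
$\mc{W}$:
\begin{equation}\label{eq:exact}
 C(t,a,g_{\mc{I}})=V^\top g\qquad\text{for all } t\ge0,\ a\in\R^k,\ g\in\mc{W}.
\end{equation}
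Its \emph{growth rate} is the infimum of all $\gamma\ge0$ such that, for every
$f\in\mc{F}_L$, any two solutions on $[0,\infty)$ differ by
$\mc{O}(e^{\gamma t})$ as $t\to\infty$.
\end{definition}

DEIM, its oversampled and weighted variants, and quadrature rules that are
exact on $\mc{W}$ all give sampled models. For $1\le k\le r\le s$ we set
\[ \Gamma(k,r,s)=\sup_{n,M,V,W}\ \inf_{\mc{I},\,C}\ (\text{growth rate}). \]
The supremum is over $\mu(M)\le0$ and bases satisfying~\eqref{eq:nested}. The
infimum is over sampled models with $|\mc{I}|\le s$. Thus the points and the
reconstruction may be tailored to $M$, $V$ and $W$.

\section{Stability Analysis}\label{sec:stab}

\subsection{Growth rate of POD-DEIM}
The nonlinearity is dissipative in the inner product defined by the sample,
while $M$ is dissipative in the Euclidean one. The next lemma bounds the effect
of this mismatch by the increasing function
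\[ \varphi(\kappa)=\frac{(\kappa-1)^2}{4\kappa},\qquad \kappa\ge1 . \]
Write $\|a\|_H^2=a^\top Ha$. The condition number of $H$ is $\kappa^2$, so the
Kantorovich inequality~\cite{HJ} reads
\begin{equation}\label{eq:kant}
 \|a\|_H\,\|a\|_{H^{-1}}\le\tfrac12(\kappa+\kappa^{-1})\,\|a\|^2 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $S^\top W$ have rank $r$. If $v\in\mc{W}$ and $g\in\R^n$
satisfy~\eqref{eq:coco}, then
\[ v^\top\D g\le L\varphi(\kappa)\|v\|^2 . \]
\end{lemma}
\begin{proof}
Write $v=Wa$ and $\D g=Wc$. The vector $S^\top Wc$ is the orthogonal projection
of $S^\top g$ onto the range of $S^\top W$. Therefore
\begin{equation}\label{eq:normal}
 a^\top Hc=v^\top SS^\top g,\qquad \|c\|_H\le\|S^\top g\| .
\end{equation}
Summing~\eqref{eq:coco} with the weights $(SS^\top)_{ii}$ gives
$v^\top SS^\top g\le-\|S^\top g\|^2/L$. Hence $\|c\|_H^2+L\,a^\top Hc\le0$,
which is equivalent to $\|c+\frac L2a\|_H\le\frac L2\|a\|_H$. By the
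Cauchy--Schwarz inequality and~\eqref{eq:kant},
\[ v^\top\D g=a^\top\bigl(c+\tfrac L2a\bigr)-\tfrac L2\|a\|^2
 \le\tfrac L2\bigl(\|a\|_{H^{-1}}\|a\|_H-\|a\|^2\bigr)
 \le L\varphi(\kappa)\|a\|^2 . \qedhere\]
\end{proof}

\begin{theorem}\label{thm:growth}
Let $\mc{V}\subseteq\mc{W}$, let $S^\top W$ have rank $r$, and let
$f\in\mc{F}_L$. For all $a,b\in\R^k$,
\[ (a-b)^\top\bigl(\Fh(t,a)-\Fh(t,b)\bigr)
 \le\bigl(\mu(M)+L\varphi(\kappa)\bigr)\|a-b\|^2 . \]
Consequently, the distance between two solutions of~\eqref{eq:deim} is at most
$e^{(\mu(M)+L\varphi(\kappa))t}$ times its initial value.
\end{theorem}
\begin{proof}
Put $v=V(a-b)\in\mc{W}$ and $g=f(t,Va)-f(t,Vb)$. The left side equals
$v^\top Mv+v^\top\D g$. Apply Lemma~\ref{lem:key}, and then Gr\"onwall's
inequality.
\end{proof}

The bound involves neither $n$, nor $\|M\|_2$, nor $\|\D\|_2$. It does not
require $f(t,V\xh)$ to be close to $\mc{W}$, so it remains valid far from the
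training data.

\begin{remark}
Condition~\eqref{eq:nested} cannot be dropped, even if every point is sampled.
Take $M=0$, $S=I_2$, $V=(1,1)^\top/\sqrt2$, $W=(2,-1)^\top/\sqrt5$ and
$f(x)=(0,-Lx_2)^\top$. Then $\kappa=1$, but~\eqref{eq:deim} is
$d\xh/dt=(L/10)\xh$.
\end{remark}

\begin{remark}
Since $\D V=V$, moving a multiple of the identity from $f$ to $M$ does not
change~\eqref{eq:deim}. The theorem therefore covers slopes in any interval
$[\omega-L,\omega]$, with $\mu(M)+\omega$ in place of $\mu(M)$.
\end{remark}

\subsection{Point selection}
Theorem~\ref{thm:growth} says that the points and weights should make $\kappa$
close to one. We use two known results. The first is the theorem of Batson,
Spielman and Srivastava~\cite[Theorem 3.1]{BSS}. For any $W$ with $r$
orthonormal columns and any integer $s>r$, a deterministic polynomial-time
algorithm finds a selection operator with at most $s$ columns such that
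\begin{equation}\label{eq:bss}
 I_r\preceq W^\top SS^\top W\preceq
 \Bigl(\frac{\sqrt s+\sqrt r}{\sqrt s-\sqrt r}\Bigr)^2I_r .
\end{equation}
The second is the matrix Chernoff bound~\cite{Tropp}. Consider a sum of
independent positive semidefinite matrices of norm at most $R$, whose mean is
$I_r$. For $0<\epsilon<1$, its spectrum lies in $[1-\epsilon,1+\epsilon]$ with
probability at least $1-2re^{-\epsilon^2/(3R)}$.

The leverage score method of~\cite{Sai} fixes $0<\beta<1$ and draws $s$
independent indices with probabilities
$\pi_i=\beta\|W^\top e_i\|^2/r+(1-\beta)/n$. Each draw of an index $i$
contributes the column $e_i/\sqrt{s\pi_i}$ to $S$, so that $\E[SS^\top]=I_n$.

\begin{theorem}\label{thm:select}
Let $\mc{V}\subseteq\mc{W}$.
\begin{enumerate}
\item[(a)] For $s>r$, the selection~\eqref{eq:bss} has
$\varphi(\kappa)\le r/(s-r)$. Hence $\Gamma(k,r,s)\le Lr/(s-r)$.
\item[(b)] Let $0<\epsilon\le1/2$, $0<\delta<1$ and
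$s\ge3r\log(2r/\delta)/(\beta\epsilon^2)$. With probability at least
$1-\delta$, the leverage score method gives $H\succeq I_r/2$ and
$\varphi(\kappa)\le\epsilon^2/3$.
\item[(c)] There is a selection of exactly $r$ points with
$\varphi(\kappa)\le3r$. Hence $\Gamma(k,r,r)\le3Lr$.
\item[(d)] There is a sampled model with at most $kr$ points for which the
conclusions of Theorem~\ref{thm:growth} hold with $\varphi(\kappa)$ replaced by
$0$. Hence $\Gamma(k,r,s)=0$ for $s\ge kr$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Substitute $\kappa\le(\sqrt s+\sqrt r)/(\sqrt s-\sqrt r)$ into $\varphi$.

(b) The matrix $H$ has mean $I_r$ and is a sum of independent positive
semidefinite terms of norm at most $r/(\beta s)$. So its spectrum lies in
$[1-\epsilon,1+\epsilon]$ with probability at least $1-\delta$. In that case
$\kappa^2\le(1+\epsilon)/(1-\epsilon)$, and
$\varphi(\kappa)\le\frac12\bigl((1-\epsilon^2)^{-1/2}-1\bigr)\le\epsilon^2/3$.

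(c) We follow the two-stage scheme of~\cite{Sai}. Let $S_1$
satisfy~\eqref{eq:bss} with $s=2r$, and let $S^\top W$ be an $r\times r$
submatrix of $S_1^\top W$ with largest absolute determinant. By Cramer's rule,
the at most $r$ remaining rows are combinations of the selected ones with
coefficients in $[-1,1]$. Thus
$\|S^\top Wa\|\le\|S_1^\top Wa\|\le\sqrt{1+r^2}\,\|S^\top Wa\|$ for all $a$. It
follows that $\kappa\le(3+2\sqrt2)\sqrt{1+r^2}$ and
$\varphi(\kappa)\le\kappa/4\le3r$.

(d) The $k\times r$ matrix $V^\top W$ is the sum of the matrices
$V^\top e_ie_i^\top W$. By Carath\'eodory's theorem for cones,
$V^\top W=V^\top\Lambda W$ for a nonnegative diagonal matrix $\Lambda$ with at
most $kr$ nonzero entries. The rule $C=V^\top\Lambda g$
satisfies~\eqref{eq:exact}, and~\eqref{eq:coco} gives $v^\top\Lambda g\le0$.
\end{proof}

Part (b) gives the parameter $\epsilon$ of the leverage score method a
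dynamical meaning: the growth rate added by sampling is at most
$L\epsilon^2/3$. One successful draw serves all $M$ and all $f\in\mc{F}_L$.

\section{Error Analysis}\label{sec:error}
To bound the state error we must also control how $\D$ acts outside $\mc{W}$.
Randomizing the selection does this without a factor $\sqrt n$. Random
selections with bounded expected weights appear in~\cite{CP,CD}, and
deterministic ones that control one extra weighted sum appear in~\cite{BDM}.
The version that we need follows from~\eqref{eq:bss} by duality.

\begin{lemma}\label{lem:random}
Let $s\ge4(r+1)$. There is a random selection operator with at most $s$ columns
such that $\E[SS^\top]\preceq9I_n$ and, for every outcome, $H\succeq I_r$ and
$\varphi(\kappa)\le(r+1)/(s-r-1)$.
\end{lemma}
\begin{proof}
Put $\kappa_0=(\sqrt s+\sqrt{r+1})/(\sqrt s-\sqrt{r+1})\le3$. Let $\mc{L}$ be
the set of nonnegative vectors $\lambda\in\R^n$ that have at most $s$ nonzero
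entries, vanish on the zero rows of $W$, and satisfy
$I_r\preceq W^\top\diag(\lambda)W\preceq\kappa_0^2I_r$. This set is compact.

Given a probability vector $\pi$, let $z_i=\sqrt{\pi_i}$ and
apply~\eqref{eq:bss} to an orthonormal basis of $\mc{W}+\R z$. After deleting
the weights on zero rows of $W$, we obtain $\lambda\in\mc{L}$ with
$\sum_i\lambda_i\pi_i\le\kappa_0^2$. By the minimax theorem, some convex
combination of elements of $\mc{L}$ has all entries at most $\kappa_0^2$. Draw
$\lambda$ according to the coefficients of this combination, and take
$SS^\top=\diag(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:error}
Let $\mu(M)\le-\alpha<0$ and $\mc{V}\subseteq\mc{W}$. Draw $S$ once, in either
of the following ways:
\begin{enumerate}
\item[(i)] by Lemma~\ref{lem:random}, with $s\ge(r+1)\max\{4,\,1+2L/\alpha\}$;
\item[(ii)] by leverage scores, with
$s\ge(r/\beta)\max\{12,\,2L/\alpha\}\log(2r/\delta)$ and $0<\delta<1$.
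\end{enumerate}
There is an event $\mc{E}$, of probability one in case (i) and at least
$1-\delta$ in case (ii), on which solutions of~\eqref{eq:deim} approach each
other at least as fast as $e^{-\alpha t/2}$, for all $f\in\mc{F}_L$.

Moreover, fix $f\in\mc{F}_L$ and $x_0$. Let $x$ solve~\eqref{eq:full}, let
$\xh$ solve~\eqref{eq:deim} with $\xh(0)=V^\top x_0$, and put
$x_\perp=(I-P_{\mc{V}})x$ and $f_\perp(t)=(I-P_{\mc{W}})f(t,x(t))$. Then, for
all $t\ge0$,
\[ \Bigl(\E\bigl[1_{\mc{E}}\|x(t)-V\xh(t)\|^2\bigr]\Bigr)^{1/2}
 \le\|x_\perp(t)\|+\int_0^te^{-\alpha(t-\tau)/2}
 \Bigl(\|V^\top Mx_\perp\|+4L\|x_\perp\|+3\|f_\perp\|\Bigr)d\tau . \]
\end{theorem}
\begin{proof}
In case (ii), let $\mc{E}$ be the event in Theorem~\ref{thm:select}(b) with
$\epsilon^2=\min\{1/4,\,3\alpha/(2L)\}$. In both cases
$L\varphi(\kappa)\le\alpha/2$ on $\mc{E}$, so the first claim follows from
Theorem~\ref{thm:growth}. By~\eqref{eq:normal},
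$\|\D q\|^2\le\|S^\top q\|^2/\lambda_{\min}(H)$. Hence, in both cases,
\begin{equation}\label{eq:Dq}
 \E\bigl[1_{\mc{E}}\|\D q\|^2\bigr]\le9\|q\|^2
 \qquad\text{for each fixed } q\in\R^n .
\end{equation}
Let $z=V^\top x$ and $q(t)=(I-P_{\mc{W}})f(t,Vz)$. Neither depends on $S$, and
$\|q\|\le\|f_\perp\|+L\|x_\perp\|$. Since $V^\top\D P_{\mc{W}}=V^\top$,
\[ \Fh(t,z)-\frac{dz}{dt}
 =-V^\top Mx_\perp+V^\top\bigl(f(t,Vz)-f(t,x)\bigr)+V^\top\D q . \]
On $\mc{E}$, Theorem~\ref{thm:growth} and Gr\"onwall's inequality give
\[ \|\xh(t)-z(t)\|\le\int_0^te^{-\alpha(t-\tau)/2}
 \bigl(\|V^\top Mx_\perp\|+L\|x_\perp\|+\|\D q\|\bigr)\,d\tau . \]
Now use $\|x-V\xh\|\le\|x_\perp\|+\|\xh-z\|$, Minkowski's integral inequality
and~\eqref{eq:Dq}.
\end{proof}

The terms in $x_\perp$ are, up to absolute constants, those of the usual
POD-Galerkin estimate. Sampling adds only the projection error of the nonlinear
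term, with the constant $3$ in place of $\|\D\|_2$.

\section{Lower Bounds for Point Selection}\label{sec:lower}
We now show that the oversampling used above is necessary. The idea is to find
$g\in\mc{W}$ that drives a state $v$ outward, although at every sampled point
it looks like a damping of $v$. By~\eqref{eq:exact}, a sampled model must then
treat the damping as if it were $g$.

\subsection{From sign patterns to growing solutions}
Let $\Omega=(0,L)$ be the open set of admissible damping coefficients. Let
$\Delta$ denote a second-difference matrix $\mathsf{tridiag}(1,-2,1)$.

\begin{lemma}\label{lem:reduce}
Let $\theta>0$, and let $\mc{X}\subseteq\mc{V}\subseteq\mc{W}\subseteq\R^n$ be
subspaces. Suppose that for every $\mc{I}$ with $|\mc{I}|\le s$ there are
$u\in\mc{X}\setminus\{0\}$ and $g\in\mc{W}$ such that
\begin{equation}\label{eq:witness}
 P_{\mc{X}}g=\theta u,\qquad\text{and}\qquad
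 u_i\ne0,\quad -g_i/u_i\in\Omega\quad\text{for } i\in\mc{I}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $M=-K(I-P_{\mc{X}})$ with $K$ sufficiently large. For every
sampled model with at most $s$ points there is a linear, time-independent
$f\in\mc{F}_L$ for which the model has the solutions $0$ and $e^{\theta t}a$,
with $a\ne0$.
\item[(b)] The same conclusion holds with $M=\nu\Delta$ for some $\nu>0$, on a
larger grid and for nested spaces of the same dimensions as $\mc{V}$ and
$\mc{W}$.
\end{enumerate}
In both cases, replacing $M$ by $M-\alpha I$ replaces $\theta$ by
$\theta-\alpha$ in the conclusion.
\end{lemma}
\begin{proof}
(a) Fix one pair $(u,g)$ for each of the finitely many sets $\mc{I}$, and put
\[ v=u+\frac{1}{\theta+K}(P_{\mc{V}}-P_{\mc{X}})g\ \in\ \mc{V}\setminus\{0\}. \]
Then $Mv=-\frac{K}{\theta+K}(P_{\mc{V}}-P_{\mc{X}})g$, and therefore
\begin{equation}\label{eq:eig}
 P_{\mc{V}}(Mv+g)=\theta v .
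\end{equation}
As $K\to\infty$ we have $v\to u$. Since $\Omega$ is open, for all large $K$ the
numbers $d_i=-g_i/v_i$ lie in $\Omega$ for every $\mc{I}$ and every
$i\in\mc{I}$.

Given a model with point set $\mc{I}$, define $f_i(x_i)=-d_ix_i$ for
$i\in\mc{I}$, and $f_i=0$ otherwise. For every scalar $c$ we have
$f_{\mc{I}}(cv)=cg_{\mc{I}}$. By~\eqref{eq:exact} and~\eqref{eq:eig}, the right
side of the model at $\xh=cV^\top v$ equals $\theta\xh$. This proves (a) with
$a=V^\top v$. For $M-\alpha I$ the right side equals $(\theta-\alpha)\xh$.

(b) Keep $K$, $M$ and the pairs $(v,g)$ from (a). Replace each index by a block
of $N$ consecutive grid points, with $N$ even. For $\eta>0$, let $w\in\R^N$ have
entries that alternate between $(1\pm\eta)/\sqrt{1+\eta^2}$. Define
$J:\mc{W}\to\R^{nN}$ by
\[ Jz=N^{-1/2}\bigl(P_{\mc{X}}z\otimes\one+(I-P_{\mc{X}})z\otimes w\bigr). \]
The two summands are orthogonal and $\|w\|^2=N$, so $J$ is an isometry. The
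form $-(Jz)^\top\Delta Jz$ is the sum of squared differences of neighboring
entries, with zero boundary values. Differences within blocks contribute
\[ \frac{N-1}{N}\,\frac{4\eta^2}{1+\eta^2}\,\|(I-P_{\mc{X}})z\|^2, \]
and the other $n+1$ differences contribute $\mc{O}(\|z\|^2/N)$. Take
$\nu=K(1+\eta^2)/(4\eta^2)$. For fixed $\eta$, the symmetric operators
$M_N=\nu J^*\Delta J$ on $\mc{W}$ then converge to the restriction of $M$ as
$N\to\infty$.

We use the spaces $J\mc{V}\subseteq J\mc{W}$. A set of at most $s$ grid points
meets a set $\mc{I}$ of at most $s$ blocks. Take the pair $(v,g)$ for $\mc{I}$
and put $g'=g+P_{\mc{V}}(M-M_N)v$. By~\eqref{eq:eig},
\[ P_{J\mc{V}}(\nu\Delta Jv+Jg')=JP_{\mc{V}}(M_Nv+g')=\theta Jv . \]
Choose first $\eta$ small and then $N$ large. The entries of $\sqrt N Jv$ and
$\sqrt N Jg'$ in block $i$ are then as close as we wish to $v_i$ and $g_i$. So
the entrywise ratio $-Jg'/Jv$ lies in $\Omega$ at all sampled grid points, and
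the last paragraph of the proof of (a) applies.
\end{proof}

\subsection{The optimal growth rate}

\begin{theorem}\label{thm:lower}
Let $k\le r\le s\le kr/100$. There are a symmetric matrix $M\preceq0$ and spaces
$\mc{V}\subseteq\mc{W}$ of dimensions $k$ and $r$ for which every sampled model
with at most $s$ points has growth rate at least $Lr/(90s)$. The growth occurs
for a linear damping $f(x)=-\diag(d)x$ with $0\le d_i\le L$. One may require
either that $M\mc{V}\subseteq\mc{V}$, or that $M$ be a positive multiple of the
second-difference matrix.
\end{theorem}

The proof arranges the points in a rectangular array. Any small sample leaves
some column mostly unobserved. We place most of the state in that column, and
let $g$ supply energy only at its unobserved entries.

\begin{proof}
\emph{Parameters.} Let $m=\lceil8s/r\rceil$. Then
\[ 8\le m\le 9s/r\le k/8\le r/8 . \]
Let $h$ be the power of two with $m\le h<2m$, and let $\ell$ be the smallest
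multiple of $h$ with $\ell\ge r/2$. Then
\begin{equation}\label{eq:par}
 s\le\ell m/4,\qquad \ell+2m\le r/2+4m\le r .
\end{equation}
Stack $\ell/h$ copies of the first $m$ columns of a Hadamard matrix of order
$h$. This gives $G\in\{\pm1\}^{\ell\times m}$ with $G^\top G=\ell I_m$. Denote
its columns by $G_1,\dots,G_m$. Put $n=\ell m\ge r$, and identify $\R^n$ with
the $\ell\times m$ arrays under the entrywise inner product.

\emph{The spaces.} For $q=1,\dots,m$ define
\[ A_q=G_qe_q^\top,\qquad B_q=G_q(\one-e_q)^\top . \]
These $2m$ arrays are mutually orthogonal, with $\|A_q\|^2=\ell$ and
$\|B_q\|^2=(m-1)\ell$. Let
\[ \mc{W}_0=\{z\one^\top:z\in\R^\ell\}+\mathrm{span}\{A_1,\dots,A_m\}. \]
This space has dimension at most $\ell+m\le r$, and it contains every
$B_q=G_q\one^\top-A_q$. Set
\[ u_q=B_q+2(m-1)A_q,\qquad \mc{X}=\mathrm{span}\{u_1,\dots,u_m\}. \]
Choose any $r$-dimensional space $\mc{W}\supseteq\mc{W}_0$, and any
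$k$-dimensional space $\mc{V}$ with $\mc{X}\subseteq\mc{V}\subseteq\mc{W}$.

\emph{A vector orthogonal to $\mc{X}$.} Let $|\mc{I}|\le s$. By~\eqref{eq:par},
some column $j$ contains at most $\ell/4$ points of $\mc{I}$. Define
$z\in\R^\ell$ by $z_p=G_{pj}$ if $(p,j)\in\mc{I}$, and $z_p=0$ otherwise. Put
$Z=z\one^\top$ and $\xi_q=G_q^\top z/\ell$. Then
\begin{equation}\label{eq:xi}
 |\xi_q|\le\tfrac14,\qquad \xi_j\ge0,\qquad
 \langle Z,A_q\rangle=\ell\xi_q,\qquad
 \langle Z,B_q\rangle=(m-1)\ell\xi_q .
\end{equation}
Consider
\[ y=\Bigl(B_j-\tfrac12A_j\Bigr)+\Bigl(2Z-3\sum_{q=1}^m\xi_qA_q\Bigr)
 \ \in\ \mc{W}_0 . \]
The first bracket is orthogonal to every $u_q$. By~\eqref{eq:xi}, the inner
product of the second with $u_q$ is $(2+4-6)(m-1)\ell\xi_q=0$. Thus
$y\perp\mc{X}$.

\emph{Signs on the sample.} Let $\rho_{pq}=y_{pq}/(u_j)_{pq}$. For $q\ne j$ we
have $(u_j)_{pq}=G_{pj}$, so
\[ \rho_{pq}=1+2|z_p|-3\xi_qG_{pq}G_{pj}\ \in\ \Bigl[\frac14,\frac{15}4\Bigr]. \]
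For $(p,j)\in\mc{I}$ we have $(u_j)_{pj}=2(m-1)G_{pj}$ and
$y_{pj}=(\frac32-3\xi_j)G_{pj}$, so
\[ \rho_{pj}=\frac{3-6\xi_j}{4(m-1)}\ \in\
 \Bigl[\frac{3}{8(m-1)},\frac{3}{4(m-1)}\Bigr]. \]
Hence $3/(8m)<\rho\le15/4$ at every point of $\mc{I}$. Finally, set
\begin{equation}\label{eq:g}
 \theta=\frac{L}{10m},\qquad g=\theta u_j-\frac{4L}{15}\,y .
\end{equation}
Then $P_{\mc{X}}g=\theta u_j$. At every point of $\mc{I}$, the ratio
$-g/u_j=\frac{4L}{15}\rho-\theta$ lies in $(0,L)$. So
Lemma~\ref{lem:reduce} applies, and $\theta\ge Lr/(90s)$ because $m\le9s/r$.
\end{proof}

Theorems~\ref{thm:select}(a) and~\ref{thm:lower} prove~\eqref{eq:main}. They
also determine how many points are needed to preserve exponential stability.

\begin{corollary}\label{cor:count}
Let $\alpha>0$ and $k\le r$.
\begin{enumerate}
\item[(a)] For all $M$ with $\mu(M)\le-\alpha$ and all
$\mc{V}\subseteq\mc{W}$, there is a sampled model with at most
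$\lceil r\min\{k,\,1+2L/\alpha\}\rceil$ points whose solutions approach each
other at least as fast as $e^{-\alpha t/2}$, for every $f\in\mc{F}_L$.
\item[(b)] Suppose $\min\{k,L/\alpha\}\ge100$. There are $M$ with
$\mu(M)\le-\alpha$ and $\mc{V}\subseteq\mc{W}$ such that every sampled model
with at most $\frac{r}{100}\min\{k,L/\alpha\}$ points has an exponentially
growing solution for some linear, time-independent $f\in\mc{F}_L$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:growth} and parts (a) and (d) of
Theorem~\ref{thm:select}. For (b), use the construction above with
$s=\lfloor\frac{r}{100}\min\{k,L/\alpha\}\rfloor\ge r$, and replace $M$ by
$M-\alpha I$. The exponent is $\theta-\alpha\ge Lr/(90s)-\alpha>0$.
\end{proof}

\begin{remark}
For $k=r$ and $M\mc{V}\subseteq\mc{V}$, the obstruction does not depend on the
form of the model in Definition~\ref{def:model}. Let $f$, $v$ and $g$ be as in
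the proof of Lemma~\ref{lem:reduce}(a). Define $\widetilde f_i=f_i$ for
$i\in\mc{I}$, and $\widetilde f_i=e^{\theta t}g_i$ otherwise. Then
$\widetilde f\in\mc{F}_L$, and $e^{\theta t}v\in\mc{V}$ solves the \emph{full}
system with $\widetilde f$. Consider any procedure that sees only the
components of the nonlinearity in $\mc{I}$ and reproduces the full trajectories
that lie in $\mc{V}$. It cannot distinguish $f$ from $\widetilde f$, so it
returns $e^{\theta t}v$ for the damped system as well.
\end{remark}

\subsection{A nonlinearity known in advance}
In Theorem~\ref{thm:lower} the damping depends on the points. For linear
reconstructions, which include all variants of DEIM in~\eqref{eq:deim}, a
single scalar law defeats every choice of points.

\begin{proposition}\label{prop:known}
Let $k=r\le s\le r^2/100$. There are a symmetric $M\preceq0$, a space
$\mc{V}=\mc{W}$ and a $C^1$ function $f_0:\R\to\R$ with $-L\le f_0'\le0$ such
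that the following holds for $f_i(x_i)=f_0(x_i)$. For every sampled model with
at most $s$ points in which $C$ is multiplication of $f_{\mc{I}}$ by a constant
matrix, there is a state at which the Jacobian has a real eigenvalue
$\theta\ge Lr/(90s)$.
\end{proposition}
\begin{proof}
Use the construction of Theorem~\ref{thm:lower} with the matrix $M$ of
Lemma~\ref{lem:reduce}(a), and put $\lambda=4L/15$. Since $\mc{V}=\mc{W}$, we
have $v=u_j-\lambda y/(\theta+K)$. On $\mc{I}$, the damping coefficients are
therefore
\[ -\frac gv=\psi(\rho),\qquad
 \psi(\rho)\equiv\frac{\lambda\rho-\theta}{1-\lambda\rho/(\theta+K)} . \]
For large $K$, the function $\psi$ maps $[3/(8m),15/4]$ into $[0,L]$. Extend it
continuously by constants, and let $f_0(\tau)=-\int_0^\tau\psi(|\sigma|)\,d\sigma$.
This function does not depend on $\mc{I}$.

Outside column $j$ we have $|y|=\rho$. On the sampled part of column $j$, both
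$y_{pj}/G_{pj}$ and $\rho_{pj}$ are constant. Hence, for a suitable scalar $c$,
the state $x^*=y+cA_j\in\mc{V}$ satisfies $|x^*|=\rho$ on all of $\mc{I}$. It
follows that $f_0'(x_i^*)v_i=g_i$ for $i\in\mc{I}$. By~\eqref{eq:exact}
and~\eqref{eq:eig}, the Jacobian at $V^\top x^*$ maps $V^\top v$ to
$\theta V^\top v$.
\end{proof}

A suitable constant source in $\mc{V}$, projected exactly, makes this state an
unstable equilibrium of the reduced model. The full system is then the gradient
flow of a convex energy, which has no unstable equilibria.

\subsection{Interpolation without oversampling}
With $2r$ points the growth rate can always be kept at or below $L$. With
exactly $r$ points it can be much larger.

\begin{proposition}\label{prop:interp}
If $r+1\ge16$ is a power of four, then
$\Gamma(r,r,r)\ge\frac L4\bigl(\sqrt{r+1}-2\bigr)$.
\end{proposition}
\begin{proof}
Let $n=r+1=4^b$ and $Q=-(\frac12\one\one^\top-I_4)^{\otimes b}$. This matrix is
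symmetric and orthogonal, has entries $\pm n^{-1/2}$, and satisfies
$Q\one=-\one$. Let $\mc{V}=\mc{W}=\one^\perp$, and let $\mc{X}\subseteq\mc{W}$
be the range of the orthogonal projector $(I+Q)/2$.

A set of at most $r$ points omits some index $j$. For
$L/2<\lambda<L\sqrt n/4$, put
\[ u=P_{\mc{X}}e_j,\qquad g=\lambda(e_j-\one/n)-\tfrac L2u\ \in\ \mc{W}. \]
Then $P_{\mc{X}}g=(\lambda-L/2)u$. For $i\ne j$ we have $u_i=\pm1/(2\sqrt n)$,
and so $-g_i/u_i=L/2\pm2\lambda/\sqrt n\in(0,L)$. Apply Lemma~\ref{lem:reduce}
with $\theta=\lambda-L/2$, and let $\lambda$ increase to $L\sqrt n/4$.
\end{proof}

In this example, $r$ unweighted points have $\kappa=\sqrt n$ and
$\varphi(\kappa)=\frac14(\sqrt n-2+n^{-1/2})$. So the bound of
Theorem~\ref{thm:growth} is nearly attained. The example also shows that the
second stage of a hybrid selection method can have a real cost: reducing an
oversampled set to $r$ points may multiply the growth rate by a factor of order
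$\sqrt r$. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]\centering
\caption{Bounds on the optimal growth rate $\Gamma(k,r,s)$ for scalar
nonlinearities. The entry marked $*$ assumes that $k=r$ and that $r+1\ge16$ is
a power of four.}\label{tab:summary}
\medskip
\begin{tabular}{c|c|c|c}
Number of points & Lower bound & Upper bound & Method for the upper bound\\ \hline
$s=r$ & $\frac L4(\sqrt{r+1}-2)^{\,*}$ & $3Lr$ & two-stage DEIM\\
$r<s\le kr/100$ & $Lr/(90s)$ & $Lr/(s-r)$ & oversampled DEIM\\
$s\ge kr$ & $0$ & $0$ & positive quadrature
\end{tabular}
\end{table}

\section{Several Components per Point}\label{sec:systems}
Suppose now that each point carries a vector $x_i\in\R^2$, and that sampling a
point returns both components of $f_i(t,x_i)$. Let $\mc{F}_L^{(2)}$ be the class
of continuous maps in which every $f_i(t,\cdot)$ is dissipative and
$L$-Lipschitz. In terms of the differences $v$ and $g$ of
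section~\ref{sec:prelim}, this means
\begin{equation}\label{eq:mono}
 v_i^\top g_i\le0,\qquad \|g_i\|\le L\|v_i\| .
\end{equation}
Define $\Gamma_2(k,r,s)$ like $\Gamma(k,r,s)$, with this class in place of
$\mc{F}_L$. The new class contains rotations, for which~\eqref{eq:coco} fails,
and this changes the exponent.

\begin{theorem}\label{thm:systems}
There is an absolute constant $C_0$ such that, for $k\le r\le s$,
\[ \Gamma_2(k,r,s)\le\frac L2\sqrt{\frac{C_0r}{s}}\quad\text{if } s>C_0r,
 \qquad
 \Gamma_2(k,r,s)\ge\frac{L}{12}\sqrt{\frac rs}\quad\text{if } s\le\frac{kr}{100},
\]
and $\Gamma_2(k,r,s)=0$ if $s\ge kr$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} We use the following theorem from~\cite{SHS}. Suppose that
positive semidefinite matrices of any rank sum to $I_r$, and let
$0<\epsilon<1$. Then some nonnegative combination of at most $C_0r/\epsilon^2$
of them has its spectrum in $[1,1+\epsilon]$. Apply this to the matrices
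$W_i^\top W_i$, where $W_i$ consists of the two rows of $W$ at point $i$, with
$\epsilon=\sqrt{C_0r/s}$. We obtain a selection of at most $s$ points, with
equal weights on the two components of each point and $\kappa^2\le1+\epsilon$.

Let $v=Wa\ne0$ and $g$ satisfy~\eqref{eq:mono}, and let $\D g=Wc$.
By~\eqref{eq:normal}, $a^\top Hc\le0$ and $\|c\|_H\le L\|a\|_H$. Put
$\tau=\|a\|^2/\|a\|_H^2$. Then, by the Cauchy--Schwarz inequality
and~\eqref{eq:kant},
\begin{align*}
 v^\top\D g\le(H^{-1}a-\tau a)^\top Hc
 &\le L\|a\|_H\,\|H^{-1}a-\tau a\|_H\\
 &=L\bigl(\|a\|_H^2\|a\|_{H^{-1}}^2-\|a\|^4\bigr)^{1/2}
 \le\frac L2(\kappa-\kappa^{-1})\|a\|^2\le\frac{L\epsilon}{2}\|v\|^2 .
\end{align*}
The growth bound follows as in Theorem~\ref{thm:growth}. For $s\ge kr$, apply
the proof of Theorem~\ref{thm:select}(d) to the blocks $V_i^\top W_i$.

\emph{Lower bound.} Identify $\R^2$ with $\mathbb{C}$. Spans, inner products and
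projectors remain real. Multiplication by $-d$ satisfies~\eqref{eq:mono} for
every $d$ in the open set $\Omega=\{d:\operatorname{Re}d>0,\ |d|<L\}$. So
Lemma~\ref{lem:reduce} holds, with the same proof, for this $\Omega$ and the
class $\mc{F}_L^{(2)}$.

Keep $m$, $\ell$, $A_q$, $B_q$ and $\mc{W}_0$ from the proof of
Theorem~\ref{thm:lower}, and let $R=\sqrt{m-1}$. Put $u_q=B_q+\ii RA_q$, and let
$\mc{X}$ be the span of these arrays. The space
$\mathrm{span}\{B_1,\dots,B_m\}+\ii\mc{W}_0$ contains $\mc{X}$ and has dimension
at most $\ell+2m\le r$. Extend it to $\mc{W}$, and choose $\mc{V}$ between
$\mc{X}$ and $\mc{W}$. Given $\mc{I}$, define $j$, $z$, $Z$ and $\xi$ as before,
and let
\[ y=\Bigl(\frac1RB_j-\ii A_j\Bigr)+3\ii\Bigl(Z-\sum_{q=1}^m\xi_qA_q\Bigr). \]
The first term is orthogonal to $\mc{X}$ because $(m-1)\ell/R=R\ell$. The second
is purely imaginary and is orthogonal to every $\ii A_q$ by~\eqref{eq:xi}. Thus
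$y\perp\mc{X}$. The entrywise ratios $\rho=y/u_j$ are
\[ \rho_{pq}=\frac1R+3\ii\bigl(|z_p|-\xi_qG_{pq}G_{pj}\bigr)\quad(q\ne j),
 \qquad \rho_{pj}=\frac{2-3\xi_j}{R}\quad\bigl((p,j)\in\mc{I}\bigr). \]
Hence $\operatorname{Re}\rho\ge1/R>1/\sqrt m$ and $|\rho|<4$ on $\mc{I}$. Put
$\theta=L/(4\sqrt m)$ and $g=\theta u_j-\frac L4y$. Then
$P_{\mc{X}}g=\theta u_j$, and $-g/u_j=\frac L4(\rho-1/\sqrt m)\in\Omega$ on
$\mc{I}$. Since $m\le9s/r$, we have $\theta\ge\frac L{12}\sqrt{r/s}$.
\end{proof}

If each $-f_i(t,\cdot)$ is the $L$-Lipschitz gradient of a convex function, then
$v_i^\top g_i\le-\|g_i\|^2/L$. In that case the proof of Lemma~\ref{lem:key}
applies unchanged, and the selection above has growth rate $\mc{O}(Lr/s)$. The
slower rate $L\sqrt{r/s}$ therefore requires a nonlinearity that is not a
gradient.

\section{Conclusions}
We considered dissipative systems with componentwise monotone nonlinearities,
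reduced models with fixed points, and DEIM spaces that contain the state space.
For $2r\le s\le kr/100$, the best growth rate that can be guaranteed by a model
that is exact on the DEIM space is of order $Lr/s$, and ordinary weighted
POD-DEIM attains it. This suggests a simple rule when the linear part is
dissipative with rate $\alpha$. Add the state basis to the DEIM basis,
oversample in proportion to $1+L/\alpha$, and switch to positive quadrature when
this factor exceeds $k$.

The lower bounds concern worst-case bases, and their constants have not been
optimized; bases from a particular application may need fewer points. We have
not treated points that change during the simulation. The case $s=r$ is also
not settled: for $k=r$, our bounds leave a gap between the orders $L\sqrt r$ and
$Lr$.

\end{document}
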